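# Sub-Goal Tree Dynamic Programming – Tight Bounds in the (min,+) Model

Claude

*Autonomous unpublished manuscript*

## Abstract

Sub-goal tree dynamic programming (SGTDP) finds the optimal cost of reaching every goal from every start within $H$ steps, using $O(N^3\log H)$ operations on $N$ states. Without a horizon, Floyd–Warshall needs only $O(N^3)$. We ask whether the logarithm can be removed by a $(\min,+)$ program, that is, by any fixed circuit of minima and additions. For deterministic programs it cannot. For every fixed $\eta>0$ and every $2\le H\le(1-\eta)N$, they need $\Omega(N^3\log H)$ additions, even for non-negative costs. It follows that repeated squaring is optimal, up to a constant factor and in the same range, for subtraction-free matrix powering. Randomization changes the answer. We give a randomized program of size $O(N^3\log\log N)$ that never underestimates a cost and is exact on all pairs with high probability. For $2\le H\le N^{1/100}$, we show that the optimal size of such programs is $\Theta(N^3\min\{\log H,\log\log N\})$.

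## 1 Introduction

Goal-based reinforcement learning (RL) in a deterministic system is closely tied to the all-pairs shortest path (APSP) problem. Jurgenson et al. (2020) used this connection to replace Bellman's equation with the recursion

$$V_k(s,g)=\min_m\{V_{k-1}(s,m)+V_{k-1}(m,g)\},\tag{1}$$

where $V_k$ is the optimal cost within $2^k$ steps. The minimizing midpoints form a *sub-goal tree* (SGT). They note that this recursion, SGTDP, takes $O(N^3\log N)$ operations, against $O(N^3)$ for Floyd–Warshall (Floyd, 1962). They accept the difference because finite-horizon value functions remain stable under approximation.

Recursion (1) appears to leave room for savings. It tries all $N$ sub-goals at every level, although a long trajectory can be split in many places and a small set of candidates should usually contain one of them. A better recursion might split unevenly, share work between levels, or store quantities that are not trajectory costs at all. Could it obtain the same value function in $O(N^3)$ operations?

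We show that no fixed recursion made of minima and additions can do so. For $2\le 2^k\le N/2$, the single table $V_k$ requires $\Omega(kN^3)$ additions, even if the earlier tables are not requested. Our key observation is that the horizon forces an addition to commit to the endpoints and lengths of the segments it joins, apart from rare exceptions. We can therefore charge additions to length scales. If one scale receives too few, we construct a trajectory that the program cannot assemble.

That trajectory depends on the program, which suggests choosing the program at random. We show that a random ranking of the sub-goals reduces the cost to $O(N^3\log\log N)$. Finally, we prove a matching lower bound for randomized programs that never underestimate, for horizons between $\log N$ and $N^{1/100}$. For horizons below $\log N$, SGTDP is optimal among these programs too, up to a constant factor.

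## 2 Related work

Divide-and-conquer value updates were developed by Jurgenson et al. (2020) and scaled to long-horizon tasks by Park et al. (2025). We study the tabular computation behind these methods.

Circuits over $(\min,+)$ are a standard model of dynamic programming; see Jukna (2015) for a survey. Kerr (1970) proved that one min-plus matrix product needs $\Omega(N^3)$ operations, which makes Floyd–Warshall optimal for APSP. To our knowledge, this was also the best lower bound for the finite-horizon problem. Jerrum and Snir (1982) treat products of many *distinct* matrices, where repeated squaring is unavailable. The usual reduction to arithmetic circuits keeps only the lowest-degree terms, which here are single edges. Jukna and Schnitger (2016) prove that Bellman–Ford is optimal for switching networks. That model cannot add two computed values, so it excludes (1).

Outside the $(\min,+)$ model, min-plus products can be computed faster (Williams, 2014; Alman and Vassilevska Williams, 2026), and our lower bounds do not apply. Conditional lower bounds for other hop-bounded problems are given by Kociumaka and Polak (2023) and Vassilevska Williams et al. (2024). They do not resolve logarithmic factors.

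Hitting long paths with random states is a classical idea (Ullman and Yannakakis, 1991). Vassilevska Williams et al. (2024) use it for hop-bounded distances, with polylogarithmic overhead. We combine it with a shifting step that lowers the overhead to $\log\log N$. In general, randomness saves at most a polynomial factor in such circuits (Jukna, 2020).

Our lower bounds use three known tools: the minimal-fragment count of Park and Pham (2024), the counting argument of Rosenfeld (2020) as generalized by Wanless and Wood (2022), and the Lovász local lemma.

## 3 Problem Formulation and Notation

Consider a complete directed graph on states $[N]=\{1,\dots,N\}$, with costs $c(s,s')\in[0,\infty]$ and $c(s,s)=0$. A *path* has distinct states, and its *length* is its number of edges. Let $V^h(s,g)$ be the least cost of a path from $s$ to $g$ of length at most $h$. Thus $V_k=V^{2^k}$.

Write $(A\otimes B)(s,g)=\min_m\{A(s,m)+B(m,g)\}$. Since $V^{h+h'}=V^h\otimes V^{h'}$, SGTDP and the binary expansion of $H$ give $V^H$ in at most $2\log H$ products.

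A **program** is a circuit of binary $\min$ and $+$ gates, with an output $\hat V(s,g)$ for each pair of states. Its inputs are the costs $c(s,s')$, $s\ne s'$, and real constants. It may depend arbitrarily on $N$ and $H$, and its depth is unrestricted. Its *size* is its number of gates. A program is **exact** if $\hat V=V^H$ for every $c$, and **sound** if $\hat V\ge V^H$ entrywise for every $c$.

A **randomized program** is a distribution over sound programs such that, for every $c$, the entire table $\hat V$ equals $V^H$ with probability at least $1/2$. Its size and number of additions are the maxima over its support.

**Notation:** Logarithms are base 2 unless written $\ln$. In a path $P=(v_0,\dots,v_H)$, the state $v_i$ has *position* $i$. Intervals are intervals of integers.

## 4 Deterministic Dynamic Programming

In this section we show that SGTDP has optimal size among exact programs. All proofs are in the appendix.

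### 4.1 Optimality of SGTDP

**Theorem 1.** *For every $\eta\in(0,1)$ there is $\alpha>0$ such that, for all large $N$ and all $2\le H\le(1-\eta)N$, every exact program has at least $\alpha N^3\log H$ additions. The same holds if the program only satisfies $V^H-\epsilon\le\hat V\le V^H+\epsilon$ on costs in $\{0,1,\infty\}$, for some $\epsilon<1/2$.*

Minimum gates are not counted. In particular, if every backup is a minimum over $O(N)$ sums of two earlier values, then $\Omega(N^2\log H)$ backups are needed. The bound also transfers to the matrix powers that arise in finite-horizon policy evaluation.

**Corollary 1.** *In the range of Theorem 1, every circuit of additions, multiplications and positive constants that computes all entries of $X^H$, for an $N\times N$ matrix $X$ of variables, has at least $\alpha N^3\log H$ multiplications.*

### 4.2 Sub-Goal Trees Inside an Arbitrary Program

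Unfold a gate into a formula, and keep both children of each addition and one child of each minimum. The result is a *parse tree*. We say that the gate *generates* the multiset of edges at its leaves; inputs count as gates for this purpose. By distributivity, the value of a gate is the minimum, over its parse trees, of the sum of the leaves.

A program is **admissible** if every multiset generated by output $(s,g)$ contains a path from $s$ to $g$ of length at most $H$. Sound programs are admissible (Lemma 1).

A *parse tree of a path* $P$ from $s$ to $g$ is a parse tree of output $(s,g)$ whose edge multiset is exactly $P$. The *piece* of a node is the set of edges below it. A **split** is an addition node whose two children have non-empty pieces, and its *size* is the number of edges in its piece.

In an SGT, every split joins two consecutive subpaths at a sub-goal. In a general program, pieces may be scattered along the path. To describe the typical splits, define a **pattern** to be a partial map from positions $[0,H]$ to states. A sequence *contains* a pattern if it extends it. We use two kinds of **rules**, each with distinct states and with *size* $\ell_1+\ell_2$.

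- A *joined rule* $(u,w,v;\ell_1,\ell_2)$ specifies subpaths $u\to w$ and $w\to v$ of lengths $\ell_1,\ell_2$. Its patterns put $u,w,v$ at positions $a,\ a+\ell_1,\ a+\ell_1+\ell_2$.
- A *separated rule* $(u,v,u',v';\ell_1,\ell_2)$ specifies subpaths $u\to v$ and $u'\to v'$ of lengths $\ell_1,\ell_2$. Its patterns put these states at four distinct positions $a,\ a+\ell_1,\ a',\ a'+\ell_2$.

A split *follows* a rule if the pieces of its children are such subpaths, in either order. The path then contains a pattern of that rule.

Fix $\eta$ and let $\beta=\eta N/4$. Writing $|F|$ for the number of positions in a pattern $F$, define the **load** of a set $\mathcal F$ of patterns as

$$\max_{i}\sum_{F\in\mathcal F:\ i\in\operatorname{dom}F}\beta^{-|F|}.$$

Our main technical result says that, outside a set of patterns of small load, an addition accounts for only a constant number of rules on average.

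**Proposition 1.** *For every $\eta\in(0,1)$ there is a constant $C$ with the following property. Let $N$ be large, $2\le K\le H\le(1-\eta)N$, and $K\le N^{1/100}$. There is a random set $W\subseteq[N]$, whose distribution depends only on $N,K,\eta$, such that for every admissible program with $S\le N^{3.1}$ additions, the following holds with probability at least $0.9$.*

*We have $|W|\ge(1-\eta/2)N$. Moreover, there are a set $\mathcal R$ of at most $CS$ rules and a set $\mathcal E$ of non-empty patterns of load at most $N^{-1/2}$ such that, if a path of length $H$ in $W$ contains no pattern of $\mathcal E$, then every split of size at most $K$ in any of its parse trees follows a rule of $\mathcal R$.*

The next result supplies the hard trajectory.

**Proposition 2.** *Let $|W|\ge H+2\beta$, and let $\mathcal F$ be a set of non-empty patterns of load at most 1. Then some path of length $H$ in $W$ contains no pattern of $\mathcal F$.*

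Every parse tree of a path of length $H$ has a split of size in $(D,2D]$, for each $1\le D<H$. If the rules of these sizes number much fewer than $N^3$, Proposition 2 gives a path that avoids all of them. Hence each of $\Omega(\log H)$ scales needs $\Omega(N^3)$ rules of its own.

**How does Floyd–Warshall escape the bound?** It computes $V^{N-1}$ in $O(N^3)$ operations, whereas $V^{\lfloor N/2\rfloor}$ needs $\Theta(N^3\log N)$. Its gates mix paths of many lengths, which is harmless when no path can be too long. Our proof reserves a constant fraction of the states for detours. A gate that mixes lengths would then let a detour exceed the horizon.

## 5 Randomized Sub-Goal Tree Algorithms

### 5.1 The Ranked SGTDP Algorithm

Give the states a random ranking, and search further from states of smaller rank. A path of length $\ell$ is likely to contain a state of rank $O(N\log N/\ell)$, which can serve as its sub-goal. Single-step searches of the required lengths cost $O(N^3\log^2N)$ in total. Searching in strides of $D\approx\log^2N$ steps reduces this to $O(N^3)$.

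However, strides only find sub-goals whose position is divisible by $D$, and trying the $D$ offsets separately would undo the saving. We instead handle all offsets together in $2\log D$ products. For each binary digit of the offset, a block of steps is attached either before or after the trajectory.

**Algorithm 1: Ranked SGTDP**

1. Let $\lambda=12\ln N$, and let $D=2^d$ be the least power of two with $D\ge\lambda(1+\ln N)$. If $H<2D$, compute $V^H$ by repeated squaring and return it.
2. Write $H=JD+(D-1)+r$ with $0\le r<D$. Compute $V^1,V^2,V^4,\dots,V^D$ by SGTDP.
3. Draw a uniform bijection $\operatorname{rank}:[N]\to[N]$, and set $n_u=\min\{J,\lceil\lambda N/(D\operatorname{rank}(u))\rceil\}$.
4. For each $u$ and $0\le j\le n_u$, compute $V^{jD}(u,\cdot)$ and $V^{jD}(\cdot,u)$ by repeated multiplication with $V^D$.
5. Set $G(s,g)=\min_u\min_{0\le j\le n_u}\{V^{jD}(s,u)+V^{(n_u-j)D}(u,g)\}$.
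6. For $i=0,\dots,d-1$, update $G\leftarrow\min\{V^{2^i}\otimes G,\ G\otimes V^{2^i}\}$.
7. Return $\hat V=G\otimes V^r$.

Terms involving an infinite entry of $V^0$ are omitted.

**Theorem 2.** *For all $N\ge4$ and $H\ge1$, Algorithm 1 is a distribution over sound programs of size $O(N^3\log\log N)$. For every $c$, it returns $\hat V=V^H$ with probability at least $1-1/N$.*

As with SGTDP, tracing back the minimizers gives a tree of sub-goals, which is now unbalanced.

### 5.2 A Matching Lower Bound

**Theorem 3.** *There is $\alpha>0$ such that, for all large $N$ and all $2\le H\le N^{1/100}$, every randomized program (a distribution over sound programs, as in Section 3) has at least $\alpha N^3\min\{\log H,\log\log N\}$ additions.*

The better of SGTDP and Algorithm 1 attains this bound up to a constant factor.

The paths found in Theorem 1 may be exponentially rare in $H$, so they do not suffice here. We show instead that a program with $qN^3$ additions can be obstructed at the first $2^{O(q)}$ positions of a path. A random path is obstructed with probability at least $\exp(-2^{O(q)})$. An input with polynomially many random paths then forces $q=\Omega(\min\{\log H,\log\log N\})$.

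## 6 Conclusion

For horizons up to $(1-\eta)N$, no exact $(\min,+)$ program improves on SGTDP by more than a constant factor. Random sub-goal ranks reduce the overhead over Floyd–Warshall to $\log\log N$. Among randomized programs that never underestimate, this is optimal for $\log N\le H\le N^{1/100}$.

Three questions remain open: (1) does Theorem 3 extend to longer horizons, or to programs that may underestimate? (2) does Theorem 1 survive constant-factor approximation? (3) can the size of Algorithm 1 be combined with the $O(\log H)$ parallel rounds of SGTDP?

## A Proofs

We begin with three lemmas. The first passes from values to parse trees by a standard argument (cf. Jukna, 2015, Lemma 2).

**Lemma 1.** *Suppose $\hat V\ge V^H-\epsilon$ on all costs in $\{0,1,\infty\}$, where $0\le\epsilon<1/2$. Then the program is admissible. Suppose further that, on some input with edge costs in $\{1,\infty\}$, a path $P$ of length $H$ is the only finite-cost path from $s$ to $g$, and $\hat V(s,g)\le H+\epsilon$. Then $P$ has a parse tree.*

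*Proof.* Let output $(s,g)$ generate a multiset $M$. Assign cost 0 to its edges and $\infty$ to the others. Then $\hat V(s,g)$ is finite, and hence so is $V^H(s,g)$. This proves admissibility.

The all-zero input shows that the constants in any parse tree of an output sum to at least $-\epsilon$. On the input in the statement, a minimizing parse tree therefore has at most $H+2\epsilon<H+1$ edges, all of finite cost. By admissibility its multiset contains $P$, so it equals $P$. ∎

**Lemma 2.** *In an admissible program, consider a parse tree of a path $P=(v_0,\dots,v_H)$, and a node with gate $\gamma$ and non-empty piece $A$.*

*(a) Suppose $\gamma$ generates a copy of $A$ in which some states are replaced by distinct states outside $P$. Then no replaced state meets exactly one edge of $A$.*

*(b) Suppose $A$ is a subpath from $u$ to $v$ of length $\ell$. Let $\gamma$ generate a path $Q$ of positive length whose interior avoids $P$, and each of whose endpoints is in $\{u,v\}$ or outside $P$. Then $Q$ goes from $u$ to $v$ and has length at most $\ell$.*

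*Proof.* Replace the subtree at the node by the other parse tree of $\gamma$. The output now generates a new multiset $M$, which must contain a path from $v_0$ to $v_H$ of length at most $H$.

(a) Give each new state the position of the state it replaces. For each $i\in[1,H]$, the multiset $M$ has exactly one edge from position $i-1$ to position $i$, and it has no other edges. A path from $v_0$ to $v_H$ must use them all. If a replaced state met exactly one edge of $A$, its replacement would be an interior state of this path that meets only one edge. This is impossible.

(b) Here $M$ consists of the prefix of $P$ ending at $u$, the suffix starting at $v$, and $Q$. To leave the prefix we need an edge of $Q$ whose tail lies in it, so $Q$ starts at $u$. Likewise, to enter the suffix, $Q$ must end at $v$. Thus $M$ is a path of length $H-\ell+|Q|$, and $|Q|\le\ell$. ∎

Given a family $\mathcal X$ of sets and a set $R$, a *minimal fragment* is an inclusion-minimal member of $\{X\setminus R:X\in\mathcal X\}$. The following count is the argument of Park and Pham (2024).

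**Lemma 3.** *Let all members of $\mathcal X$ have size $k$, and let $R$ contain each element of the finite ground set independently with probability $\rho\in(0,1)$. The expected number of minimal fragments of size $m$ is at most $\binom km\rho^{-m}$.*

*Proof.* For each set $Z$ that contains a member of $\mathcal X$, fix one such member $X_Z$. Let $T$ be a minimal fragment of size $m$ for $R$, and put $Z=R\cup T$. Then $X_Z$ exists and $X_Z\setminus R\subseteq T$. Minimality gives equality, so $T\subseteq X_Z$. Each $Z$ therefore arises from at most $\binom km$ pairs $(R,T)$. Also, $\Pr[R=Z\setminus T]\le\rho^{-m}\Pr[R=Z]$. Sum over $Z$. ∎

**Proof of Proposition 1**

*Reserved states.* Let $p=\eta/8$, and draw three independent random sets. The set $\tilde R\subseteq[2K]\times[N]$ contains each element independently with probability $p/(2K)$. The sets $R_1,R_2\subseteq[N]$ contain each state independently with probability $p$. Let $R_0$ be the projection of $\tilde R$ to $[N]$, and put

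$$W=[N]\setminus(R_0\cup R_1\cup R_2).$$

States are excluded independently, each with probability at most $3p$. Hence $|W|\ge(1-4p)N=(1-\eta/2)N$ with probability $1-o(1)$.

*Shapes.* Consider a split of size at most $K$. List the states of its piece in path order as $x_1,\dots,x_k$, so $k\le2K$. Its *shape* is the word $\sigma\in\{1,2,*\}^{k-1}$ with $\sigma_i=e$ if $(x_i,x_{i+1})$ belongs to the piece of child $e$, and $\sigma_i=*$ otherwise. We consider all words that can arise this way. Each contains both digits.

Set $\sigma_0=\sigma_k=*$, and call $i\in[k]$ a *boundary* if $\sigma_{i-1}\ne\sigma_i$. Let $b$ be the number of boundaries. Let $j$ be the number of connected components of the piece, which is determined by $\sigma$. Then

$$b\ge\max\{3,2j\}.\tag{2}$$

A shape consists of $b-1$ runs of equal letters, each of length at most $K$. So at most $(3K)^m$ shapes have $b\le m$.

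For an addition gate $\gamma$ with inputs $\gamma_1,\gamma_2$, let $\mathcal X(\gamma,\sigma)$ consist of all sets $\{(1,x_1),\dots,(k,x_k)\}$, with distinct $x_i$, such that $\gamma_e$ generates $\{(x_i,x_{i+1}):\sigma_i=e\}$ for $e=1,2$.

*Exceptional patterns.* Call a minimal fragment $T$ of $\mathcal X(\gamma,\sigma)$ with respect to $\tilde R$ *exceptional* if its size $m$ satisfies $m\ge\max\{2j,j+3\}$. Each placement of the $j$ components on disjoint intervals of positions turns $T$ into a pattern with $m$ positions. Let $\mathcal E$ contain all these patterns, for all $\gamma$, $\sigma$ and exceptional $T$.

For a fixed $T$, at most $mN^{j-1}$ of the patterns involve a given position: choose the element of $T$ at that position, and then place the other components. The load of $\mathcal E$ is thus at most

$$\Phi=\sum_{\gamma,\sigma,T}mN^{j-1}\beta^{-m}.$$

For an exceptional fragment, $m-j+1\ge\max\{4,m/2+1\}$. We retain only those fragments whose indices include all boundaries, so that $b\le m$. Lemma 3 gives

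$$\mathbb E\,\Phi\le S\sum_{m\ge4}(3K)^m(2K)^m\Big(\frac{2K}{p}\Big)^m m\Big(\frac4\eta\Big)^mN^{-\max\{4,\,m/2+1\}}.$$

Use $m\le2^m$, and note that $96K^3/(p\eta)\le N^{1/30}$ for large $N$. Then

$$\mathbb E\,\Phi\le S\sum_{m\ge4}N^{m/30-\max\{4,\,m/2+1\}}\le4SN^{-3.8}\le4N^{-0.7}.$$

By Markov's inequality, $\Phi\le N^{-1/2}$ with probability $1-o(1)$.

*Rules.* For any gate $\gamma'$, let $\mathcal P(\gamma')$ be the set of paths of positive length that it generates and whose interiors lie in $R_0$. Let $\mathcal Y(\gamma')$ be the family of their two-element endpoint sets. For $e\in\{1,2\}$, call $(u,v,\ell)$ *$e$-marked at $\gamma'$* if

- $\{u,v\}$ is a minimal fragment of $\mathcal Y(\gamma')$ with respect to $R_e$, and
- $\ell$ is the greatest length of a path from $u$ to $v$ in $\mathcal P(\gamma')$.

Conditionally on $\tilde R$, Lemma 3 bounds the expected number of $e$-marked triples at $\gamma'$ by $2p^{-2}$.

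For each addition $\gamma$, pair every 1-marked triple at $\gamma_1$ with every 2-marked triple at $\gamma_2$. Put the pair in $\mathcal R$ whenever it forms a joined or separated rule. Since $R_1$ and $R_2$ are independent, $\mathbb E|\mathcal R|\le4p^{-4}S$. Hence $|\mathcal R|\le CS$ with probability at least $0.95$, where $C=80p^{-4}$. The bounds on $|W|$, $\Phi$ and $|\mathcal R|$ hold together with probability at least $0.9$.

*Every small split follows a rule.* Let $P$ be a path of length $H$ in $W$ that contains no pattern of $\mathcal E$. Take a split of size at most $K$ in a parse tree of $P$, with gate $\gamma$, shape $\sigma$ and states $x_1,\dots,x_k$.

The set $\{(i,x_i)\}$ belongs to $\mathcal X(\gamma,\sigma)$ and is disjoint from $\tilde R$. It therefore contains a minimal fragment $T=\{(i,x'_i)\}\setminus\tilde R$, for some member $\{(i,x'_i)\}$ of that family. At the indices of $T$ we have $x'_i=x_i$. At all other indices $x_i'\in R_0$, so $x'_i$ is outside $P$.

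At a boundary $i$, the state $x_i$ meets exactly one edge of some child's piece. Lemma 2(a), applied to that child, gives $x'_i=x_i$. So the indices of $T$ include all boundaries, and $m=|T|\ge b$.

The fragment $T$ is not exceptional, since otherwise $P$ would contain one of its patterns. By (2),

$$\max\{3,2j\}\le b\le m\le j+2.$$

Thus either $j=1$ and $b=m=3$, or $j=2$ and $b=m=4$. In both cases the piece of each child $e$ is a single subpath, say from $u_e$ to $v_e$ with length $\ell_e$, and the indices of $T$ are exactly those of the endpoints. The states $x'_i$ therefore give a path from $u_e$ to $v_e$ of length $\ell_e$ in $\mathcal P(\gamma_e)$.

The sets $R_0$ and $R_e$ avoid $P$. By Lemma 2(b), every path in $\mathcal P(\gamma_e)$ with both endpoints in $\{u_e,v_e\}\cup R_e$ goes from $u_e$ to $v_e$ and has length at most $\ell_e$. Hence $\{u_e,v_e\}$ is a minimal fragment with respect to $R_e$, and $\ell_e$ is the greatest length. So $(u_e,v_e,\ell_e)$ is $e$-marked at $\gamma_e$ for $e=1,2$, and the split follows a rule of $\mathcal R$. ∎

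**Proof of Proposition 2**

We follow Rosenfeld's counting argument. For $I\subseteq[0,H]$, let $f(I)$ count the injective maps $I\to W$ that contain no pattern of $\mathcal F$. Then $f(\emptyset)=1$. We show by induction on $|I|$ that $f(I)\ge\beta f(I\setminus\{i\})$ for every $i\in I$.

Each map counted by $f(I\setminus\{i\})$ has at least $|W|-H\ge2\beta$ injective extensions to $I$. An extension fails only if it contains some $F\in\mathcal F$ with $i\in\operatorname{dom}F\subseteq I$. It is then determined by $F$ and by its restriction to $I\setminus\operatorname{dom}F$. By induction,

$$f(I\setminus\operatorname{dom}F)\le\beta^{1-|F|}f(I\setminus\{i\}).$$

Since the load is at most 1, at most $\beta f(I\setminus\{i\})$ extensions fail. This proves the claim, and so $f([0,H])>0$. ∎

**Proof of Theorem 1**

By Lemma 1, the program is admissible and every path of length $H$ has a parse tree. Let $S$ be the number of additions. We may assume $S\le N^{3.1}$. Put $K=\min\{H,\lfloor N^{1/100}\rfloor\}$ and $L=\lfloor\log K\rfloor$, so that $L\ge(\log H)/200$ for large $N$. Fix $W,\mathcal R,\mathcal E$ as in Proposition 1. Then $|W|-H\ge\eta N/2=2\beta$.

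For some $D\in\{1,2,4,\dots,2^{L-1}\}$, at most $CS/L$ rules have size in $(D,2D]$. Let $\mathcal F$ consist of their patterns together with $\mathcal E$. A joined rule contributes load at most $3\beta^{-3}$, and a separated rule at most $4N\beta^{-4}$. The load of $\mathcal F$ is therefore at most

$$N^{-1/2}+4\Big(\frac4\eta\Big)^4\frac{CS}{LN^3}.\tag{3}$$

Suppose (3) is at most 1. Proposition 2 gives a path of length $H$ in $W$ that avoids $\mathcal F$. In a parse tree of this path, start at the root, whose piece has $H>D$ edges. Descend to a child with more than $D$ edges for as long as one exists. The descent cannot stop at a leaf or a minimum. It stops at an addition whose children have at most $D$ edges each, which is a split of size in $(D,2D]$.

Since $2D\le K$, this split follows a rule of $\mathcal R$. The path then contains a pattern of $\mathcal F$, a contradiction. So (3) exceeds 1, which gives $S=\Omega_\eta(N^3\log H)$. ∎

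**Proof of Corollary 1**

Replace additions by minima, multiplications by additions, and constants and diagonal variables by 0. The original circuit has no cancellation, so the monomials of its $(s,g)$ output correspond exactly to the $H$-step walks from $s$ to $g$. The new circuit minimizes cost over these walks, with free self-loops. It is an exact program, and Theorem 1 applies. ∎

**Proof of Theorem 2**

We have $d=O(\log\log N)$, which settles the case $H<2D$. Assume $H\ge2D$, so $J\ge1$.

*Size.* Steps 2, 6 and 7 use at most $4d$ matrix products. Steps 4 and 5 use $O(N^2\sum_un_u)$ gates, and

$$\sum_un_u\le N+\frac{\lambda N}{D}(1+\ln N)\le2N.$$

*Soundness.* Let $G$ be the table after Step 5. Since $n_u\le J$, we have $G\ge V^{JD}$. Expanding Steps 6 and 7 gives

$$\hat V=\min_{0\le a<D}V^a\otimes G\otimes V^{D-1-a+r}\ \ge\ V^H.\tag{4}$$

*Exactness.* Diagonal entries are 0, and entries with $V^H(s,g)=\infty$ are exact by (4). For any other pair, fix an optimal path $v_0,\dots,v_\ell$, where $1\le\ell\le\min\{H,N-1\}$.

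Suppose that some $u=v_t$ with $t\le\ell/2$ has rank at most $\lambda N/\ell$. Then $n_u=J$ or $n_uD\ge\ell$. In both cases,

$$\ell\le n_uD+D-1+r.$$

In particular $t<(n_u+1)D$, so $t=a+jD$ with $0\le a<D$ and $0\le j\le n_u$. Choosing these $a,j,u$ in (4) and Step 5 yields

$$\hat V(s,g)\le V^t(s,u)+V^{n_uD+D-1+r-t}(u,g).$$

The second horizon is at least $\ell-t$, so the right side is at most the cost of the optimal path.

If $\ell\le\lambda$, every state has rank at most $\lambda N/\ell$. Otherwise, the states of such rank form a uniform subset of size $\lfloor\lambda N/\ell\rfloor\ge\lambda N/(2\ell)$. It misses all $\lfloor\ell/2\rfloor+1$ candidates with probability at most

$$(1-\lambda/(2\ell))^{\ell/2}\le e^{-\lambda/4}=N^{-3}.$$

A union bound over the pairs completes the proof. ∎

**Proof of Theorem 3**

Use Proposition 1 with $\eta=1/2$ and $K=H$, and let $C$ be its constant. Put

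$$\Lambda=\min\{\log H,\log\log N\},\quad\alpha=\frac1{1200C},\quad\delta=\frac1{100},\quad q=\lfloor\Lambda/4\rfloor+1.$$

*The input distribution.* Draw $W$ as in Proposition 1. Then draw $t=\lceil N^{1/4}\rceil$ sequences of $H+1$ states, with all entries independent and uniform in $W$. If all entries are distinct, give cost 1 to the edges of these $t$ paths and $\infty$ to all other edges. Otherwise, or if $W$ is empty, use any fixed input.

We show that every sound program with $S\le\alpha N^3\Lambda$ additions errs on this input with probability at least $0.9-o(1)$. By averaging, every distribution over such programs then errs on some fixed input with probability above $1/2$, which proves the theorem.

Fix the program. It is admissible by Lemma 1. Condition on a set $W$ for which the conclusion of Proposition 1 holds, and fix $\mathcal R$ and $\mathcal E$. For a set $I$ of integers, let $\mu(I)$ be $|W|^{-3}$ times the number of joined rules in $\mathcal R$ with states in $W$ and size in $I$. Since $|W|\ge3N/4$,

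$$\mu(\mathbb Z)\le3CS/N^3\le\delta\Lambda/4<q\delta.\tag{5}$$

Hence some $D\in\{1,2,4,\dots,2^{q-1}\}$ has $\mu((D,2D])\le\delta$. Note that $D\le H^{1/4}<H$ and $qD\le4^{q-1}\le\sqrt{\log N}$.

*Forbidden patterns.* Partition $[0,qD)$, from right to left, into blocks

$$B_i=[(q-i)D,\ (q-i+1)D),\qquad i=1,\dots,q.$$

Write $I-B=\{y-a:y\in I,\ a\in B\}$. Set $y_0=0$, and let $y_i$ be the largest $y\in[y_{i-1},H+1]$ with

$$\mu([y_{i-1},y)-B_i)\le\delta.$$

We claim that $y_q=H+1$. Otherwise every $y_i\le H$, and maximality gives measure greater than $\delta$ to each set

$$[y_{i-1},y_i]-B_i=\big(y_{i-1}-(q-i+1)D,\ \ y_i-(q-i)D\big].$$

These $q$ sets are disjoint, contradicting (5).

A pattern of a joined rule of $\mathcal R$, with states in $W$ and positions $a<w<y$, is *forbidden* if either

1. $a<qD$ and $y-a\in(D,2D]$; or
2. $w-a\le D$ and, for some $i$, both $a\in B_i$ and $y\in[y_{i-1},y_i)$.

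*Avoiding them prevents a parse.* Let $P$ be a path of length $H$ in $W$ that contains no forbidden pattern, no pattern of $\mathcal E$, and no pattern of a separated rule of $\mathcal R$. Suppose it has a parse tree. By Proposition 1, all splits follow joined rules. Delete the nodes with empty pieces and contract the nodes with one child. We obtain an ordered binary tree of position intervals with root $[0,H]$.

Call a node *long* if it has more than $D$ edges. Take the leftmost long node with no long child. Its size lies in $(D,2D]$, so by condition 1 its left endpoint is at least $qD$.

Move from this node to the root. A left sibling met on the way is never long, since it would contain a long node with no long child further to the left. The left endpoint thus decreases to 0 in steps of at most $D$, and visits $B_1,\dots,B_q$ in order.

Let $z_i$ be the right endpoint of the first ancestor whose left endpoint is in $B_i$. The left child of this ancestor is not long, so condition 2 gives $z_i\notin[y_{i-1},y_i)$. Since $0\le z_1\le\dots\le z_q$, induction gives $z_i\ge y_i$. Hence $z_q\ge H+1$, which is impossible. So $P$ has no parse tree.

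*The probability of avoiding them.* Consider one random sequence, and for each forbidden pattern consider the event that the sequence contains it. The events involving a fixed position have total probability at most $7\delta$:

- Condition 1 contributes at most $\delta$ for each of the three roles $a,w,y$.
- Condition 2 contributes at most $\delta$ for each of the roles $a$ and $y$, since either one determines $i$.
- Condition 2 contributes at most $2\delta$ for the role $w$, since $[w-D,w)$ meets at most two blocks.

We use the Lovász local lemma (Alon and Spencer, 2016, Lemma 5.1.1) in the following form. Let finitely many events be determined by independent variables. Suppose numbers $x_E\in[0,1)$ satisfy $\Pr[E]\le x_E\prod_{E'}(1-x_{E'})$, where $E'$ ranges over the other events that share a variable with $E$. Then no event occurs with probability at least $\prod_E(1-x_E)$.

Take $x_E=2\Pr[E]$. Each event involves three positions, so the product in the hypothesis is at least $1-42\delta>1/2$. Every event involves a position below $qD$, so $\sum_E\Pr[E]\le7\delta qD$. Using $1-x\ge e^{-2x}$ for $0\le x\le1/2$, the sequence avoids all forbidden patterns with probability at least

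$$e^{-28\delta qD}\ge e^{-\sqrt{\log N}}=N^{-o(1)}.$$

With probability $1-o(1)$, at least one of the $t$ independent sequences avoids them.

*The remaining events.* Union bounds over all $t$ sequences give the following.

- A state is repeated with probability at most $t^2(H+1)^2/|W|=o(1)$.
- A pattern of $\mathcal E$ appears with probability at most $t(H+1)N^{-1/2}=o(1)$, since $|W|\ge\beta$.
- A pattern of a separated rule appears with probability at most $tCS(H+1)^2/|W|^4=o(1)$.

Thus, with conditional probability $1-o(1)$, the input consists of $t$ disjoint paths of length $H$, and one of them has no parse tree. By Lemma 1 with $\epsilon=0$, the program errs on the endpoints of that path. ∎
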